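\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\hT}{\hat\Theta}
\newcommand{\de}{\mathrm{de}}

\begin{document}
\title{A Short Proof of Bootstrap Validity for Inferring the Maximum Degree of Stimulus-Locked Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several subjects watch the same movie, the covariance between their brain signals isolates the activity driven by the stimulus. Tan, Lu, Zhang and Liu (2019) used this to build a multiplier bootstrap test for the maximum degree of a time-varying network, and justified it by empirical process theory and Gaussian coupling theorems. We give a short self-contained proof that uses neither. Given the time points, the leading term of the statistic is a Gaussian quadratic form, so integration by parts yields the normal approximation, the bootstrap approximation and anti-concentration. The proof shows that the bootstrap quantile is asymptotically exact, and it removes two of the original scaling conditions. It also makes explicit a logarithmic factor in the undersmoothing condition. The original argument uses this factor without stating it, and we show that the result is false without it. Control of the type I error and consistency of the test follow.
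\end{abstract}

\section{Introduction}

A brain image recorded during a movie mixes the response to the movie with fluctuations particular to the viewer. These fluctuations are independent across viewers, so they cancel in the covariance between two brains \citep{simony}. \citet{tan} turned this observation into a time-varying Gaussian graphical model, and proposed a test of whether the graph ever has a node of high degree. Related procedures include the uniform edge tests of \citet{lu} and the tests for static graphs of \citet{neykov19}.

The main theorem of \citet{tan} states that the Gaussian multiplier bootstrap gives a valid critical value for the largest error of a de-biased estimator, taken over all times and over a time-dependent set of edges. Their proof links the statistic to its bootstrap version through five intermediate processes. It needs seven lemmas on covering numbers, the inequalities of Talagrand, Dudley and Borell, an anti-concentration theorem, and two coupling theorems of \citet{cck14}. One could instead discretize and quote a central limit theorem over rectangles \citep{cck17,cckk}, but this leaves the hardest step inside the quoted result.

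In this paper, we show that no coupling or central limit theorem for general sums is needed. We condition on the time points at the outset, which has three effects. First, the kernel weights become deterministic, and all that we need about them follows from the Kolmogorov distance between the time points and their law. Second, the weights form a curve of bounded variation. Cutting it into polynomially many short pieces discretizes the problem for every edge set. Third, the leading term becomes a vector of Gaussian quadratic forms. It satisfies an exact integration by parts formula, as does its bootstrap version, so one comparison lemma handles both. Beyond elementary facts on Gaussian variables, the only result that we quote is the Dvoretzky--Kiefer--Wolfowitz inequality.

The individual tools are known. The closest work is \citet{koike}, who approximates maxima of Gaussian quadratic forms by Malliavin calculus and derives confidence bands for spot volatility. Our comparison bound is a version of his Theorem~2.1, and its interpolation proof follows \citet{chatterjee}, \citet{npv} and \citet{cck15}. The anti-concentration bound is a form of the inequality of \citet{nazarov}, and the proof by convexity that we use appears in the preprint \citet{intrinsic}. Bounding kernel sums by the Kolmogorov distance goes back to \citet{nadaraya}. The algebra for the estimators follows \citet{cai}, \citet{neykov18} and \citet{tan}. Our contribution is the reduction that makes these tools suffice, together with the exact undersmoothing condition.

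\section{Stimulus-Locked Time-Varying Networks}

We recall the model and the procedure of \citet{tan}. For a matrix $A$, we write $A_j$ for its $j$th column and $\|A\|_{\max}$ for its largest absolute entry. The coordinate vectors are $e_j$.

\subsection{The Statistical Model}

The data are independent copies $(Z_i,X_i,Y_i)$, $i\le n$, of a triple $(Z,X,Y)$, where $Z$ is a time point and
\[
X=S+\varepsilon_X,\qquad Y=S+\varepsilon_Y .
\]
Given $Z=z$, the vectors $S,\varepsilon_X,\varepsilon_Y\in\RR^d$ are independent and centered Gaussian, with covariances $\Sigma(z),L_X(z),L_Y(z)$. Thus $\EE(XY^T\mid Z=z)=\Sigma(z)$. Let $\Theta(z)=\Sigma(z)^{-1}$. The network at time $z$ has node set $V=\{1,\dots,d\}$ and joins $j\ne k$ when $\Theta_{jk}(z)\neq0$.

\subsection{Inter-Subject Estimators}

For a kernel $K$ and a bandwidth $h$, put
\[
w_i(z)=\frac{1}{\sqrt{nh}}K\Big(\frac{Z_i-z}{h}\Big),\qquad W(z)=\sum_i w_i(z),\qquad
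\hS(z)=\frac{1}{W(z)}\sum_i w_i(z)X_iY_i^T .
\]
The CLIME estimator of \citet{cai} has columns
\[
\hT_j(z)\in\operatorname*{argmin}\big\{\|\theta\|_1:\ \|\hS(z)\theta-e_j\|_\infty\le\lambda\big\}.
\]
With the argument $z$ suppressed, its de-biased version is
\[
\hT^{\de}_{jk}=\hT_{jk}-\hT_j^T(\hS\hT_k-e_k)/D_j,\qquad D_j=\hT_j^T\hS_j .
\]

\subsection{Inference on Maximum Degree}

Let $E(z)\subseteq V\times V$, $z\in[0,1]$, be deterministic sets, not all empty. Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the data. Define
\begin{align*}
T_E&=\sup_{z\in[0,1]}\ \max_{(j,k)\in E(z)}W\,\big|\hT^{\de}_{jk}-\Theta_{jk}\big|,\\
T_E^B&=\sup_{z\in[0,1]}\ \max_{(j,k)\in E(z)}\Big|\frac1{D_j}\sum_i w_i\xi_i\,\hT_j^T\big(X_iY_i^T\hT_k-e_k\big)\Big| .
\end{align*}
These are the statistics of \citet{tan}, with the normalization absorbed into the weights. As there, the suprema are taken to be measurable. Fix $\alpha\in(0,1)$, and let $c(1-\alpha,E)$ be the $(1-\alpha)$-quantile of $T_E^B$ given the data.

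The null hypothesis $H_0$ is that no node has degree above $k_0$ at any time in $[0,1]$.

\medskip\noindent\textbf{Algorithm 1.} Take $E(z)=V\times V$ and the threshold $c(1-\alpha,E)$. Declare an edge between $j\ne k$ at time $z$ whenever $W(z)|\hT^{\de}_{jk}(z)|$ exceeds the threshold. Reject $H_0$ if, at some time, some node has more than $k_0$ declared edges.

\section{Theoretical Results}

The dimension $d$, the sparsity $s$ and the bandwidth $h$ may depend on $n$. We write
\[
N=nh,\qquad \ell=\log(d/h),\qquad r=\sqrt{\ell/N}.
\]
The constants in the assumptions are fixed. All bounds and limits are uniform over the models that satisfy the assumptions and over the edge sets $E(\cdot)$.

\subsection{Theoretical Results on Parameter Estimation}

The kernel is a symmetric, compactly supported probability density of bounded variation. This covers the kernels of \citet{tan}. For convenience, we take its support inside $[-1,1]$. Let $I$ be a fixed open interval containing $[0,1]$.

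\begin{assumption}\label{a1}
On $I$, the variable $Z$ has a density $f$ with $f,|\dot f|\le\bar f$. On $[0,1]$, we have $f\ge\underline f>0$.
\end{assumption}

\begin{assumption}\label{a2}
On $I$, the entries of $\Sigma,\dot\Sigma,\ddot\Sigma,L_X,L_Y$ are bounded in absolute value by $M_\sigma$. For $z\in[0,1]$, each column of $\Theta(z)$ has at most $s$ nonzero entries and satisfies $\|\Theta_j(z)\|_1\le M$.
\end{assumption}

These assumptions spell out two conventions of the original proof. It bounds the moments of $X$ and $Y$ by constants, which requires bounded noise variances. It also integrates over the whole kernel window at every $z\in[0,1]$, which requires the model to extend slightly beyond $[0,1]$. Appendix~\ref{app:boundary} treats time points confined to $[0,1]$, and shows that this convention cannot simply be dropped.

\begin{assumption}\label{a3}
$nh^5\to0$, \ $nh^2\to\infty$, \ and \ $(\ell^5+s^2\ell^3)/(nh)\to0$.
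\end{assumption}

For their bootstrap theorem, \citet[Section~5.2]{tan} assume that
\begin{equation}\label{old}
\sqrt{nh^5}+s\sqrt{\ell^4/(nh^2)}+s\sqrt{nh^9}+\log^{22}(s)\,\ell^8/(nh)\to0 .
\end{equation}
The first two terms alone imply Assumption~\ref{a3}. Indeed, they give $\ell^4\le nh^2\le h^{-3}$ for large $n$, so $\ell h\le1$ and $\ell^5/(nh)\le\ell^4/(nh^2)\to0$.

We take $\lambda$ of the order $h^2+r\asymp r$ prescribed in \citet{tan}. Precisely, $C_0r\le\lambda\le C_1r$, where $C_0$ is a sufficiently large constant and $C_1\ge C_0$ is any constant. We need the following estimation bounds.

\begin{theorem}\label{t1}
Let $\delta_j=\hT_j-\Theta_j$. Under Assumptions~\ref{a1}--\ref{a3}, with probability tending to one, for all $z\in[0,1]$ and all $j$,
\[
\|\hS-\Sigma\|_{\max}\le Cr,\qquad \|\hT_j\|_1\le M,\qquad \|\Sigma\delta_j\|_\infty\le Cr,\qquad \|\delta_j\|_1\le Csr .
\]
\end{theorem}

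\subsection{Theoretical Results on Topological Inference}

We now state the main theorem.

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1}--\ref{a3},
\begin{align}
\big|P\{T_E\ge c(1-\alpha,E)\}-\alpha\big|&\le C\sqrt{nh^5\ell}+o(1),\label{main1}\\
P\{T_E\ge c(1-\alpha,E)+(nh^5)^{1/4}\}&\le\alpha+o(1).\label{main2}
\end{align}
In particular, if $nh^5\ell\to0$, then $P\{T_E\ge c(1-\alpha,E)\}\to\alpha$.
\end{theorem}

The level and the power of the test follow.

\begin{theorem}\label{t3}
Under Assumptions~\ref{a1}--\ref{a3} and $H_0$, Algorithm~1 rejects with probability at most $\alpha+C\sqrt{nh^5\ell}+o(1)$. If its threshold is raised by $(nh^5)^{1/4}$, it rejects with probability at most $\alpha+o(1)$.
\end{theorem}

\begin{theorem}\label{t4}
Under Assumptions~\ref{a1}--\ref{a3}, suppose that at some time $z_0\in[0,1]$ some node $j$ has more than $k_0$ neighbors $k$ with $|\Theta_{jk}(z_0)|\ge C_2r$, where $C_2$ is a sufficiently large constant. Then Algorithm~1, with either threshold, rejects with probability tending to one.
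\end{theorem}

\citet{tan} state the bound $P\{T_E\ge c(1-\alpha,E)\}\le\alpha+o(1)$ under \eqref{old}, without requiring $nh^5\ell\to0$. Their proof does use this condition. In the notation of their Appendix~F.1 it invokes $r_1\le r_2$, which gives $\sqrt{nh^5\ell}\le\{\log^6(s)\,\ell^8/(nh)\}^{1/8}\to0$. Theorem~\ref{t2} therefore covers the whole range of the original argument. The next result shows that the condition is necessary, so that no proof can remove it.

\begin{proposition}\label{p1}
Let $K$ be the Epanechnikov kernel. For suitable constants in Assumptions~\ref{a1}--\ref{a2}, the following hold.
\begin{enumerate}
\item[(a)] For every sequence with $d\ge4$ and $s\ge3$ that satisfies Assumption~\ref{a3} but not $nh^5\ell\to0$, there are models and edge sets with $\limsup P\{T_E\ge c(1-\alpha,E)\}>\alpha$.
\item[(b)] Let $d=4$, $s=3$, $k_0=2$ and $h=n^{-1/5}(\log n)^{-1/10}$, so that \eqref{old} holds. There is a fixed model satisfying $H_0$ for which Algorithm~1 rejects with probability tending to one.
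\end{enumerate}
\end{proposition}

The reason is that the bias has size $\sqrt{nh^5}$, while the maximum can fluctuate on a scale as small as $\ell^{-1/2}$. Logarithmic undersmoothing of this kind is familiar for confidence bands \citep{cck14}. By \eqref{main2}, a vanishing increase of the threshold restores validity under \eqref{old} as printed.

\section{Discussion}

We have established the bootstrap theorem, and with it the level and power of the maximum degree test, by working with the Gaussian structure that remains after conditioning on time. The time points enter only through inequality \eqref{design} below, so the results also hold for fixed designs that satisfy it. Since the edge sets are arbitrary, Theorem~\ref{t2} also applies to the critical edge sets that \citet{tan} use for other monotone graph properties.

The proof relies on Gaussianity, which is part of the model, and does not extend as it stands to general sub-Gaussian data. We do not claim that the power $\ell^5$ in Assumption~\ref{a3} is optimal.

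\appendix

\section{Preliminaries}\label{app:pre}

Throughout, $n$ is large and $C$ is a constant that may change from line to line. Assumption~\ref{a3} gives $\ell^5\le N\le h^{-4}$, and hence
\[
\ell\to\infty,\qquad h\ell\to0,\qquad h^2\le r\to0,\qquad s\le n\le e^{5\ell}.
\]
Two general facts, Lemmas~\ref{l:stein} and~\ref{l:max}, are proved in Appendix~\ref{app:tech}.

\medskip\noindent\textbf{Conditioning on the time points.}
Let $\omega_n\le\ell$ tend to infinity so slowly that $\omega_n\sqrt{h\ell}\to0$ and $\epsilon_n:=h+\omega_n/\sqrt{nh^2}\to0$. Let $Q_n$ and $Q$ be the empirical and true distribution functions of $Z$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart},
\begin{equation}\label{design}
\sup_x|Q_n(x)-Q(x)|\le\omega_n/\sqrt n
\end{equation}
with probability at least $1-2e^{-2\omega_n^2}\to1$. \emph{From now on, we fix time points satisfying \eqref{design}, and all probabilities and expectations are conditional on them.} Our bounds are uniform over such time points, so they imply the unconditional statements. ``With high probability'' means with probability $1-o(1)$. Observations with $Z_i\notin I$ have weight zero and are ignored.

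If $g$ has bounded variation and vanishes outside $[-1,1]$, integration by parts against $Q_n-Q$ gives, uniformly in $z\in[0,1]$,
\begin{equation}\label{riemann}
\frac1N\sum_i g\Big(\frac{Z_i-z}h\Big)=\int g(u)f(z+hu)\,du+O\Big(\frac{\omega_n}{\sqrt{nh^2}}\Big)=f(z)\int g+O(\epsilon_n).
\end{equation}
Taking $g(u)=K(u)$, $K^2(u)$ and $uK(u)$, we obtain
\begin{equation}\label{weights}
W\asymp\sqrt N,\qquad \sum_i w_i^2\asymp1,\qquad \Big|\sum_i w_i\,(Z_i-z)\Big|\le Ch\sqrt N\epsilon_n .
\end{equation}
Also $0\le w_i\le C/\sqrt N$. By Taylor's formula, the bias matrix $B(z)=\sum_i w_i(z)\{\Sigma(Z_i)-\Sigma(z)\}$ satisfies
\begin{equation}\label{bias}
\|B(z)\|_{\max}\le Ch\sqrt N\epsilon_n+Ch^2W\le C\sqrt{nh^5}+o(\ell^{-1/2}).
\end{equation}

\noindent\textbf{Cells.}
Let $\Lambda(z)$ be $z$ plus the sum of the total variations of $w_1,\dots,w_n$ on $[0,z]$. This function is increasing, with values in $[0,Cn]$. The level sets of $\lfloor n^2\Lambda\rfloor$ divide $[0,1]$ into at most $Cn^3$ \emph{cells}. For $z,z'$ in the same cell,
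\begin{equation}\label{cell}
|z-z'|+\sum_i|w_i(z)-w_i(z')|\le n^{-2},\qquad \|\Theta_j(z)-\Theta_j(z')\|_1\le C/n .
\end{equation}
The second bound holds because $\Theta(z)-\Theta(z')=\Theta(z)\{\Sigma(z')-\Sigma(z)\}\Theta(z')$ has entries of size at most $M^2M_\sigma n^{-2}$, of which at most $2s$ per column are nonzero.

\section{Proof of Theorem~\ref{t1}}

Define
\[
A=\sum_i w_i(X_iY_i^T-\Sigma),\qquad A^*=\sum_i w_i\xi_i(X_iY_i^T-\Sigma),\qquad a^*=\sum_i w_i\xi_i ,
\]
where $w_i=w_i(z)$ and $\Sigma=\Sigma(z)$. Then $A=W(\hS-\Sigma)$ and $\EE A=B$, while $A^*$ and $a^*$ are centered.

\begin{lemma}\label{l:noise}
With high probability, all entries of $A,A^*,a^*$ vary by at most $C/n$ within each cell, and are bounded by $C\sqrt\ell$ on $[0,1]$.
\end{lemma}

\begin{proof}
By a union bound, with high probability all $|X_{ij}|,|Y_{ij}|,|\xi_i|$ are at most $C\sqrt\ell$. By \eqref{weights} and \eqref{cell}, the variation within a cell is then at most $C(\ell^{3/2}+\sqrt{N\ell})n^{-2}\le C/n$. It remains to bound the entries at one point of each cell. There are at most $Cd^2n^3\le e^{C\ell}$ of them, so Lemma~\ref{l:max} with coefficients $w_i(z)$, together with \eqref{bias}, gives the bound.
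\end{proof}

Lemma~\ref{l:noise} and \eqref{weights} give $\|\hS-\Sigma\|_{\max}\le Cr$, which is at most $\lambda/M$ if $C_0$ is large. Then $\Theta_j$ is feasible for CLIME, so $\|\hT_j\|_1\le\|\Theta_j\|_1\le M$ and
\[
\|\Sigma\delta_j\|_\infty\le\|\hS\hT_j-e_j\|_\infty+\|(\hS-\Sigma)\hT_j\|_\infty\le2\lambda .
\]
Multiplying by $\Theta$ gives $\|\delta_j\|_\infty\le2M\lambda$. Since $\|\Theta_j+\delta_j\|_1\le\|\Theta_j\|_1$, at least half of $\|\delta_j\|_1$ comes from the support of $\Theta_j$. Hence $\|\delta_j\|_1\le4sM\lambda$. \qed

\section{Proof of Theorem~\ref{t2}}

For each cell, and each pair $(j,k)$ that belongs to $E(z)$ for some $z$ in the cell, choose one such $z$. This gives $p\le Cd^2n^3$ indices $t=(z,j,k)$, so $\log(2p)\le C\ell$. For such an index, write
\[
w_{it}=w_i(z),\qquad x_{it}=\Theta_j(z)^TX_i,\qquad y_{it}=\Theta_k(z)^TY_i,\qquad\theta_t=\Theta_{jk}(z).
\]
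The variables $x_{it},y_{it}$ are jointly Gaussian and centered, with bounded variances. Define $F,F^*,b\in\RR^p$ by
\[
F_t=\sum_i w_{it}\{x_{it}y_{it}-\EE(x_{it}y_{it})\},\qquad F_t^*=\sum_i w_{it}\xi_i(x_{it}y_{it}-\theta_t),\qquad b_t=\Theta_j^TB\Theta_k .
\]
Thus $F_t+b_t=\Theta_j^TA\Theta_k$ and $F_t^*=\Theta_j^TA^*\Theta_k$. By \eqref{bias},
\begin{equation}\label{b}
\|b\|_\infty\le C\sqrt{nh^5}+o(\ell^{-1/2}).
\end{equation}
Let $\Gamma=\Cov(F)$ and $G\sim\mathcal N(0,\Gamma)$, and let $P_\xi$ denote probability given the data. The following lemmas are proved in Sections~\ref{app:lin} and~\ref{app:gauss}.

\begin{lemma}\label{l:lin}
With high probability,
\[
\big|T_E-\|F+b\|_\infty\big|+\big|T_E^B-\|F^*\|_\infty\big|\le Cs\ell/\sqrt N=o(\ell^{-1/2}).
\]
\end{lemma}

\begin{lemma}\label{l:gauss}
The function $H(q)=P(\|G\|_\infty\le q)$ is $C\sqrt\ell$-Lipschitz. Moreover,
\[
\sup_q\big|P(T_E\le q)-P(\|G+b\|_\infty\le q)\big|=o(1),\qquad \sup_q\big|P_\xi(T_E^B\le q)-H(q)\big|=o_P(1).
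\]
\end{lemma}

\subsection{Proof of Theorem~\ref{t2}}

Write $\hat c=c(1-\alpha,E)$. Since $P_\xi(T_E^B<\hat c)\le1-\alpha\le P_\xi(T_E^B\le\hat c)$ and $H$ is continuous, Lemma~\ref{l:gauss} gives $H(\hat c)=1-\alpha+o_P(1)$. So there are nonrandom $q_-$ and $q_+$ such that
\begin{equation}\label{bracket}
H(q_\pm)=1-\alpha+o(1),\qquad q_-<\hat c<q_+\ \text{ with high probability}.
\end{equation}
For any nonrandom $x\ge0$, Lemma~\ref{l:gauss} and the triangle inequality give
\begin{align*}
P(T_E\ge\hat c+x)&\le1-H(q_-+x-\|b\|_\infty)+o(1)\le\alpha+C\sqrt\ell\,(\|b\|_\infty-x)_++o(1),\\
P(T_E\ge\hat c)&\ge1-H(q_++\|b\|_\infty)-o(1)\ge\alpha-C\sqrt\ell\,\|b\|_\infty-o(1).
\end{align*}
Now apply \eqref{b}. The choice $x=0$ proves \eqref{main1}. The choice $x=(nh^5)^{1/4}$, which eventually exceeds $C\sqrt{nh^5}$, proves \eqref{main2}. \qed

\subsection{Proof of Lemma~\ref{l:lin}}\label{app:lin}

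We work on the event of Lemma~\ref{l:noise}, on which the bounds of Theorem~\ref{t1} hold. Put $v_j=\hS^T\hT_j$, whose $j$th entry is $D_j$. The entries of $v_j-e_j=\Sigma\delta_j+(\hS-\Sigma)^T\hT_j$ are $O(r)$. Hence $D_j=1+O(r)$ and $\|D_je_j-v_j\|_\infty=O(r)$. Using $\hS\hT_k-e_k=\hS\delta_k+(\hS-\Sigma)\Theta_k$, we find, uniformly in $z,j,k$,
\begin{align*}
D_jW(\hT^{\de}_{jk}-\Theta_{jk})&=-\hT_j^TA\Theta_k+W(D_je_j-v_j)^T\delta_k=-\Theta_j^TA\Theta_k+O(sr\sqrt\ell),\\
\sum_i w_i\xi_i\hT_j^T(X_iY_i^T\hT_k-e_k)&=\hT_j^TA^*\hT_k+a^*\hT_j^T\Sigma\delta_k=\Theta_j^TA^*\Theta_k+O(sr\sqrt\ell).
\end{align*}
The two leading terms are $O(\sqrt\ell)$, so division by $D_j$ changes them by $O(r\sqrt\ell)$. By Lemma~\ref{l:noise} and \eqref{cell}, they vary by $O(\sqrt\ell/n)$ within a cell. Taking suprema proves the lemma, since $sr\sqrt\ell=s\ell/\sqrt N$. \qed

\subsection{Proof of Lemma~\ref{l:gauss}}\label{app:gauss}

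We apply Lemma~\ref{l:stein} to both $F$ and $F^*$.

\medskip\noindent\textbf{Variances.}
We have $\Theta_{jj}\ge1/\Sigma_{jj}\ge1/M_\sigma$. So, when $w_{it}\ne0$,
\[
\Var(x_{it})\ge\Theta_j(z)^T\Sigma(Z_i)\Theta_j(z)\ge1/M_\sigma-Ch,
\]
and likewise for $y_{it}$. Centered jointly Gaussian variables satisfy
\begin{equation}\label{wick}
\Var(xy)=\Var(x)\Var(y)+\Cov(x,y)^2 .
\end{equation}
Thus $\Gamma_{tt}\asymp1$ by \eqref{weights}, and Lemma~\ref{l:stein}(i) gives the Lipschitz bound on $H$.

\medskip\noindent\textbf{The statistic.}
Let $\varphi$ be smooth with bounded gradient. Apply Gaussian integration by parts \eqref{ibp} to the factor $x_{it}$ in $\EE\{x_{it}y_{it}\varphi(F)\}$. Differentiating $y_{it}$ produces $\EE(x_{it}y_{it})\EE\varphi(F)$, which is cancelled by the centering in $F_t$. Differentiating $\varphi(F)$ and summing over $i$ gives $\EE\{F_t\varphi(F)\}=\sum_u\EE\{\tau_{tu}\partial_u\varphi(F)\}$, where
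\[
\tau_{tu}=\sum_i w_{it}w_{iu}\,y_{it}\big\{\EE(x_{it}x_{iu})\,y_{iu}+\EE(x_{it}y_{iu})\,x_{iu}\big\}.
\]
The choice $\varphi(F)=F_u$ shows that $\EE\tau=\Gamma$.

\medskip\noindent\textbf{The bootstrap.}
Given the data, $F^*$ is centered Gaussian. It satisfies the same identity, with $\tau$ replaced by its covariance
\[
\hat\Gamma_{tu}=\sum_i w_{it}w_{iu}(x_{it}y_{it}-\theta_t)(x_{iu}y_{iu}-\theta_u).
\]
When $w_{it}\neq0$, we have $|\EE(x_{it}y_{it})-\theta_t|\le Ch$. Hence $\|\EE\hat\Gamma-\Gamma\|_{\max}\le Ch^2\le Cr$.

\medskip\noindent\textbf{Comparison.}
Lemma~\ref{l:max} applies to the entries of both $\sqrt N\tau$ and $\sqrt N\hat\Gamma$, with coefficients $\sqrt Nw_{it}w_{iu}\le Cw_{it}$. Therefore
\[
\EE\|\tau-\Gamma\|_{\max}+\EE\|\hat\Gamma-\Gamma\|_{\max}\le Cr .
\]
Since $r\ell^2=(\ell^5/N)^{1/2}\to0$, Lemma~\ref{l:stein}(ii) proves the two approximations with $\|F+b\|_\infty$ and $\|F^*\|_\infty$ in place of $T_E$ and $T_E^B$. By Markov's inequality, the event of Lemma~\ref{l:lin} also has $P_\xi$-probability $1-o_P(1)$. Its error $o(\ell^{-1/2})$ changes the Gaussian probabilities by $o(1)$, by Lemma~\ref{l:stein}(i). \qed

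\section{Proofs of Theorems~\ref{t3} and~\ref{t4}}\label{app:test}

If Algorithm~1 rejects under $H_0$, some declared edge has $\Theta_{jk}(z)=0$. Then $T_E$ exceeds the threshold, so Theorem~\ref{t3} follows from Theorem~\ref{t2}.

By a union bound and \eqref{b}, $\|G\|_\infty+\|b\|_\infty\le C\sqrt\ell$ with high probability. By Lemma~\ref{l:gauss} and \eqref{bracket}, the same holds for $T_E$ and for either threshold. On this event, every $(z,j,k)$ with $|\Theta_{jk}(z)|\ge C_2r$ satisfies
\[
W|\hT^{\de}_{jk}|\ge W|\Theta_{jk}|-T_E\ge(C_2/C-C)\sqrt\ell .
\]
For large $C_2$, all such edges are declared. This proves Theorem~\ref{t4}. \qed

\section{Proof of Proposition~\ref{p1}}

This appendix is not used in the proofs of Theorems~\ref{t1}--\ref{t4}.

Let $Z$ have a smooth, compactly supported density that is a positive constant $f$ on a bounded interval $I$. For independent standard normal $\eta_1,\dots,\eta_4$, let $\Sigma(z)$ be the covariance of
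\[
S_2=\eta_2,\qquad S_1=(1+z)S_2+\eta_1,\qquad S_3=(1+z)S_2+\eta_3,\qquad S_4=S_3+\eta_4 .
\]
Then
\[
x^T\Theta(z)x=x_2^2+\{x_1-(1+z)x_2\}^2+\{x_3-(1+z)x_2\}^2+(x_4-x_3)^2,
\]
so on $[0,1]$ the graph is the path $1$--$2$--$3$--$4$. Put $L_X=\Sigma(\mathrm{Id}+20e_1e_1^T)\Sigma$ and $L_Y=\Sigma(\mathrm{Id}+20e_3e_3^T)\Sigma$.

If $S$ is drawn at time $z'$, then
\[
\Theta_1(z)^TS=(z'-z)\eta_2+\eta_1,\qquad \Theta_3(z)^TS=(z'-z)\eta_2+\eta_3-\eta_4 .
\]
Their covariance is $(z'-z)^2$. By \eqref{riemann}, the bias at the absent edge $t=(z,1,3)$ is
\begin{equation}\label{exbias}
b_t=\sum_i w_i(z)(Z_i-z)^2\asymp\sqrt{nh^5}.
\end{equation}

\subsection{Proof of Part (a)}

Take $\lfloor d/4\rfloor$ independent copies of this block, and give any remaining coordinates independent standard normal signal and noise. Let $E'(z)$ consist of the pair $(1,3)$ of each block when $z$ is a multiple of $3h$, and be empty otherwise. Then $p\asymp d/h$. The windows are disjoint, so $G$ has independent coordinates, and \eqref{bracket} forces $q_+\ge\sqrt\ell/C$.

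Pass to a subsequence on which $nh^5\ell\ge1/C$. By \eqref{exbias}, $b_t\to0$ and $b_tq_+\ge1/C$, uniformly in $t$. Comparing Gaussian densities, we get
\[
P(|G_t+b_t|>q_+)\ge e^{-b_t^2/(2\Gamma_{tt})}\cosh(b_tq_+/\Gamma_{tt})\,P(|G_t|>q_+)\ge\gamma P(|G_t|>q_+)
\]
for a constant $\gamma>1$. Since $1-\gamma x\le(1-x)^\gamma$ on $[0,1]$, independence and Lemma~\ref{l:gauss} give
\[
P\{T_{E'}<c(1-\alpha,E')\}\le H(q_+)^\gamma+o(1)=(1-\alpha)^\gamma+o(1).
\]
This proves (a). \qed

\subsection{Proof of Part (b)}

Take one block. Here $\ell\asymp\log n$, the bias \eqref{exbias} is of order $\ell^{-1/4}$, and $\epsilon_n\ell\to0$. By \eqref{riemann} and \eqref{wick}, for any $t=(z,j,k)$,
\[
\Gamma_{tt}=\big\{(\Theta_{jj}+1+20\cdot\mathbf 1_{j=1})(\Theta_{kk}+1+20\cdot\mathbf 1_{k=3})+\Theta_{jk}^2\big\}f\int K^2+O(\epsilon_n).
\]
The entries of $\Theta$ are at most $9$ in absolute value. So the leading term is largest at $(j,k)=(1,3)$, where it equals $\sigma^2:=22\cdot23\,f\int K^2$ for every $z$.

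\medskip\noindent\textbf{Upper bound for the threshold.}
For $E=V\times V$, divide the indices into $O(\ell/h)$ groups, each with a common pair and with times at most $h/\ell$ apart. Choose one index from each group. By a union bound, with high probability the chosen $|G_t|$ are at most $\sigma\sqrt{2\log(\ell^2/h)}$.

The kernel and $\Theta$ are Lipschitz, and each window contains $O(N)$ time points by \eqref{riemann}. So $\Var(G_t-G_u)=\Var(F_t-F_u)\le C\ell^{-2}$ within a group, and with high probability all these differences are at most $C\ell^{-1/2}$. By \eqref{bracket}, with high probability,
\[
c(1-\alpha,V\times V)\le\sigma\sqrt{2\ell}+C\ell^{-1/2}\log\ell .
\]

\noindent\textbf{Lower bound at the absent edge.}
For $E'$ as in (a), there are $p\asymp1/h$ independent coordinates $G_t$. Each exceeds $\sigma\sqrt{2\log\{1/(h\ell)\}}$ with probability at least $h\sqrt\ell/C$, so with high probability one of them does. By Lemma~\ref{l:gauss} and \eqref{exbias}, with high probability,
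\[
T_{E'}\ge\sigma\sqrt{2\ell}-C\ell^{-1/2}\log\ell+\ell^{-1/4}/C>c(1-\alpha,V\times V).
\]
Since $\Theta_{13}=0$, the edge $\{1,3\}$ is then declared at some time. By Appendix~\ref{app:test}, the edges $\{2,3\}$ and $\{3,4\}$ are declared at all times with high probability. Node $3$ then has three declared edges, and $H_0$ is rejected. \qed

\subsection{A Remark on the Boundary}\label{app:boundary}

Suppose that $Z$ is confined to $[0,1]$ and that Assumptions~\ref{a1}--\ref{a2} hold only there. For times in $[h,1-h]$, all the proofs are unchanged. At other times, the integrals in \eqref{riemann} cover at least half of the kernel. The first two bounds of \eqref{weights} persist, and $\|B\|_{\max}\le C\sqrt{nh^3}$. The proofs of Lemmas~\ref{l:noise}--\ref{l:gauss} need only that $B$ is bounded, so they apply when $nh^3=O(1)$. If $nh^3\to0$, Theorems~\ref{t1}--\ref{t4} thus hold on all of $[0,1]$ with $nh^3$ in place of $nh^5$.

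This loss is real. Let $Z$ be uniform on $[0,1]$, $d$ fixed, $\Sigma(z)=(1+z)\mathrm{Id}$, $L_X=L_Y=\mathrm{Id}$ and $h=n^{-1/3}$, so that \eqref{old} holds. Let $E$ consist of the pair $(1,1)$ at $z=0$. Then $p=1$ and $b\to\int_0^1uK(u)\,du>0$. Lemma~\ref{l:gauss} gives $\liminf P\{T_E\ge c(1-\alpha,E)\}>\alpha$.

\section{Technical Lemmas on Gaussian Vectors}\label{app:tech}

We use Gaussian integration by parts in the following form. If $g$ is a centered Gaussian vector, and $\Phi$ is smooth with gradient of polynomial growth, then
\begin{equation}\label{ibp}
\EE\{g_t\Phi(g)\}=\sum_u\EE(g_tg_u)\,\EE\,\partial_u\Phi(g).
\end{equation}
In both lemmas, $C$ depends only on the constant $\kappa\ge1$.

\begin{lemma}\label{l:stein}
Let $G\sim\mathcal N(0,\Gamma)$ in $\RR^p$ with $1/\kappa\le\Gamma_{tt}\le\kappa$ for all $t$, and let $b\in\RR^p$.
\begin{enumerate}
\item[(i)] For all $q$ and $\epsilon>0$, we have $P(q\le\|G+b\|_\infty\le q+\epsilon)\le C\epsilon\sqrt{\log(2p)}$.
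\item[(ii)] Let $F$ be a square integrable random vector and $\tau$ an integrable random matrix. Suppose that $\EE\{F_t\varphi(F)\}=\sum_u\EE\{\tau_{tu}\partial_u\varphi(F)\}$ for all $t$ and all smooth $\varphi$ with bounded gradient. Then, with $\Delta=\EE\|\tau-\Gamma\|_{\max}$,
\[
\sup_q\big|P(\|F+b\|_\infty\le q)-P(\|G+b\|_\infty\le q)\big|\le C\{\Delta\log^2(2p)\}^{1/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Append to $F$, $G$ and $b$ their negatives. This preserves the hypotheses and $\Delta$, and turns each norm into a maximum of $2p$ coordinates. For $\beta>0$, put
\[
m(x)=\beta^{-1}\log\sum_te^{\beta(x_t+b_t)},\qquad\text{so that}\qquad 0\le m(x)-\max_t(x_t+b_t)\le\beta^{-1}\log(2p).
\]
The gradient $\pi=\nabla m$ is a probability vector. The Hessian $\nabla^2m=\beta\{\operatorname{diag}(\pi)-\pi\pi^T\}$ is positive semidefinite, and its absolute entries sum to at most $2\beta$.

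(i) Choose a smooth nondecreasing $\psi:\RR\to[0,1]$ with bounded derivative and with $\psi'\ge1/(2\epsilon)$ on $[q,q+\epsilon]$. Evaluate $m$ and $\pi$ at $G$. By \eqref{ibp},
\[
\EE\{\psi'(m)\,\pi^T\Gamma\pi\}+\EE\{\psi(m)\operatorname{tr}(\Gamma\nabla^2m)\}=\EE\{\psi(m)\,\pi^TG\}\le\EE\|G\|_\infty\le\sqrt{2\kappa\log(2p)} .
\]
The second term on the left is nonnegative. Any two of the variables $G_t+b_t$ are either almost surely equal or almost surely different. So, almost surely, the maximizing coordinates are copies of one variable, and $\pi^T\Gamma\pi$ tends to its variance as $\beta\to\infty$. This variance is at least $1/\kappa$, and Fatou's lemma gives (i).

(ii) Let $\chi:\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Take $\beta=\log(2p)/\epsilon$ and $\varphi=\chi\{(m-q)/\epsilon\}$. Then
\[
\mathbf 1\{\max_t(x_t+b_t)\le q\}\le\varphi(x)\le\mathbf 1\{\max_t(x_t+b_t)\le q+2\epsilon\},\qquad \sum_{t,u}|\partial_{tu}\varphi|\le\frac{C\log(2p)}{\epsilon^2}.
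\]
Take $G$ independent of $(F,\tau)$, and put $G^\theta=F\sin\theta+G\cos\theta$ for $0\le\theta\le\pi/2$. The hypothesis on $F$ and \eqref{ibp} for $G$ give
\[
\frac{d}{d\theta}\EE\varphi(G^\theta)=\sin\theta\cos\theta\sum_{t,u}\EE\{(\tau_{tu}-\Gamma_{tu})\,\partial_{tu}\varphi(G^\theta)\}.
\]
Hence $|\EE\varphi(F)-\EE\varphi(G)|\le C\Delta\log(2p)/\epsilon^2$ for every $q$. By (i), the supremum in (ii) is at most $C\Delta\log(2p)/\epsilon^2+C\epsilon\sqrt{\log(2p)}$. Take the infimum over $\epsilon>0$.
\end{proof}

The last lemma is the usual combination of truncation with an exponential moment bound.

\begin{lemma}\label{l:max}
Suppose that $1\le\ell^5\le N$ and $n\le e^{5\ell}$. Consider at most $e^{\kappa\ell}$ sums $\zeta_t=\sum_{i\le n}a_{it}(U_{it}-\EE U_{it})$, each with independent terms, where $\sum_ia_{it}^2\le\kappa$ and $|a_{it}|\le\kappa/\sqrt N$. Suppose that each $U_{it}$ is a polynomial of degree at most four in at most four centered Gaussian variables, with coefficients and variances bounded by $\kappa$. Then
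\[
\EE\big(\max_t|\zeta_t|-C\sqrt\ell\big)_+\le Ce^{-\ell}.
\]
In particular, $\max_t|\zeta_t|\le C\sqrt\ell$ both in expectation and with probability at least $1-Ce^{-\ell}$.
\end{lemma}

\begin{proof}
Gaussian tails give $P(|U_{it}|>x)\le Ce^{-\sqrt x/C}$ and $\EE U_{it}^2\le C$. Define $\zeta'_t$ like $\zeta_t$, with $U_{it}\mathbf 1\{|U_{it}|\le R\ell^2\}$ in place of $U_{it}$. By the Cauchy--Schwarz inequality, for a large constant $R$,
\[
\EE\max_t|\zeta_t-\zeta_t'|\le Cne^{\kappa\ell}e^{-\sqrt R\,\ell/C}\le Ce^{-\ell}.
\]
The terms of $\sqrt\ell\,\zeta_t'$ are centered and bounded by $2R\kappa\ell^{5/2}/\sqrt N\le 2R\kappa$, and their variances sum to at most $C\ell$. On this bounded range $e^x\le1+x+Cx^2$, so $\EE e^{\pm\sqrt\ell\,\zeta'_t}\le e^{C'\ell}$ for a constant $C'$. Since $x_+\le e^{\sqrt\ell\,x}$, we conclude that
\[
\EE\big\{\max_t|\zeta'_t|-(\kappa+C'+1)\sqrt\ell\big\}_+\le2e^{\kappa\ell}e^{C'\ell}e^{-(\kappa+C'+1)\ell}=2e^{-\ell}.\qedhere
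\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[arXiv:2612.24214(2026)]{intrinsic}
arXiv:2612.24214 (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. Preprint.

\bibitem[Cai et al.(2011)]{cai}
Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 594--607.

\bibitem[Chatterjee(2005)]{chatterjee}
Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

\bibitem[Chernozhukov et al.(2014)]{cck14}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.

\bibitem[Chernozhukov et al.(2015)]{cck15}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.

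\bibitem[Chernozhukov et al.(2017)]{cck17}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.

\bibitem[Chernozhukov et al.(2026)]{cckk}
Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

\bibitem[Koike(2019)]{koike}
Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. \emph{Ann. Statist.} 47, 1663--1687.

\bibitem[Lu et al.(2018)]{lu}
Lu, J., Kolar, M. and Liu, H. (2018). Post-regularization inference for time-varying nonparanormal graphical models. \emph{J. Mach. Learn. Res.} 18. arXiv:1512.08298.

\bibitem[Massart(1990)]{massart}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

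\bibitem[Nadaraya(1965)]{nadaraya}
Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. \emph{Theory Probab. Appl.} 10, 186--190.

\bibitem[Nazarov(2003)]{nazarov}
Nazarov, F. (2003). On the maximal perimeter of a convex set in $\RR^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 169--187. Springer.

\bibitem[Neykov et al.(2019)]{neykov19}
Neykov, M., Lu, J. and Liu, H. (2019). Combinatorial inference for graphical models. \emph{Ann. Statist.} 47, 795--827.

\bibitem[Neykov et al.(2018)]{neykov18}
Neykov, M., Ning, Y., Liu, J. S. and Liu, H. (2018). A unified theory of confidence regions and testing for high-dimensional estimating equations. \emph{Statist. Sci.} 33, 427--443.

\bibitem[Nourdin et al.(2014)]{npv}
Nourdin, I., Peccati, G. and Viens, F. G. (2014). Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.} 124, 1566--1581.

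\bibitem[Simony et al.(2016)]{simony}
Simony, E., Honey, C. J., Chen, J., Lositsky, O., Yeshurun, Y., Wiesel, A. and Hasson, U. (2016). Dynamic reconfiguration of the default mode network during narrative comprehension. \emph{Nat. Commun.} 7, 12141.

\bibitem[Tan et al.(2019)]{tan}
Tan, K. M., Lu, J., Zhang, T. and Liu, H. (2019). Estimating and inferring the maximum degree of stimulus-locked time-varying brain connectivity networks. arXiv:1905.11588.

\end{thebibliography}
\end{document}
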